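\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\volume}{\mathrm{volume}}
\newcommand{\mistakes}{\mathrm{mistakes}}
\newcommand{\cdim}{\mathrm{cdim}}
\newcommand{\fat}{\mathrm{fat}}
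\newcommand{\eps}{\varepsilon}

\title{Supervised Online Conformal Prediction\\ with Optimal Efficiency Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study efficient conformal prediction with covariates, making no assumption on the data. On each of $T$ days an algorithm sees a covariate, plays a set, and then sees the label. It competes with the predictor of smallest average volume $\opt$, from a given class, that misses at most $\alpha T$ labels in hindsight. \citet{srinivas} introduced this benchmark for intervals without covariates, and left the supervised setting open.

We determine which classes can be competed with, and at what price. For every label space and every class, volume approximation $\mu$ is achievable if and only if a scale-sensitive tree dimension, the \emph{coverage dimension}, is finite at every scale. The price does not grow with the class. If approximation $1$ is achievable and the sets contain a common point prediction, then for every $\mu\ge1$ our algorithm has average volume at most $\mu\,\opt+w$ and makes at most $\lambda\alpha T+O(\log T)$ mistakes, where
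\[
\lambda=(1+o(1))\,\frac{\ln(1/w)}{\kappa}\quad\text{as }w\to0,
\qquad \kappa\ge1\text{ solves }\ \kappa-\ln\kappa=1+\ln\mu .
\]
Without a common point prediction we lose at most a factor of two. We show that the constant $1/\kappa$ is optimal for every $\mu\ge 1$. The lower bound holds for a finite class, even when only the covariates shift and the conditional law of the label is known.
\end{abstract}

\tableofcontents

\section{Introduction}

A conformal predictor turns the output of a black-box model into a set that is likely to contain the true label. In the standard setting \citep{vovk}, we see examples $(X_1,Y_1),\dots,(X_n,Y_n)$ and a new covariate $X_{n+1}$. Given a miscoverage rate $\alpha$, we must produce a set $C$ with
\begin{equation}\label{eq:coverage}
\Pr[Y_{n+1}\in C]\ge 1-\alpha .
\end{equation}
This requirement is called \emph{coverage}. Since the whole label space meets it, one also asks for \emph{efficiency}, meaning small volume. Covariates are central to efficiency. A good predictor spends volume on inputs where it buys coverage cheaply, and saves volume elsewhere.

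Guarantee~\eqref{eq:coverage} relies on exchangeable data. Online conformal prediction \citep{gibbs} drops this assumption and asks for coverage on average over time. \citet{srinivas} added an efficiency benchmark, the shortest interval that misses at most $\alpha T$ of the $T$ labels in hindsight. For labels in $[0,1]$ and no covariates, that work comes within any factor $\mu>3$ of the benchmark while making $O(\log(1/w)/\log\mu)\cdot(\alpha T+1)$ mistakes, where $w$ is a lower bound on the scale. It also shows that a multiplicative overhead in mistakes cannot be avoided. The supervised setting, where the benchmark may use covariates, was left open. We take it up in full generality.
\begin{quote}\it\centering
Which classes of covariate-dependent predictors can be competed with on arbitrary data, and exactly how much coverage does this cost?
\end{quote}

\paragraph{Problem statement.}
Let $\cX$ be any set of covariates, and let $\cY$ be a label space with a probability measure $\vol$. A \emph{predictor} $h$ maps each $x\in\cX$ to a measurable set $h(x)\subseteq\cY$. Fix a nonempty class $\cH$ of predictors and a horizon $T$. On day $t$ an algorithm $\alg$ sees $x_t$, plays a measurable set $C_t$, and then sees $y_t$. The sequence $S=((x_t,y_t))_{t\le T}$ is arbitrary. The algorithm may randomize, with $\one[y\in C_t]$ jointly measurable in $y$ and the random seed. We write
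\[
\volume_\alg(S)=\E\,\frac1T\sum_{t=1}^T\vol(C_t),\qquad
\mistakes_\alg(S)=\E\sum_{t=1}^T\one[y_t\notin C_t].
\]
The benchmark is
\[
\opt_S(\alpha)=\inf\Big\{\frac1T\sum_{t=1}^T\vol(h(x_t))\ :\ h\in\cH,\ \sum_{t=1}^T\one[y_t\notin h(x_t)]\le\alpha T\Big\},
\]
which is $\infty$ if no predictor qualifies. We say that $\alg$ is \emph{$(\mu,w)$-efficient} with \emph{overhead} $\lambda$ if, uniformly over sequences $S$,
\[
\volume_\alg(S)\le\mu\,\opt_S(\alpha)+w
\qquad\text{and}\qquad
\mistakes_\alg(S)\le\lambda\alpha T+o(T).
\]
Running such an algorithm at rate $\alpha/\lambda$ gives coverage $1-\alpha-o(1)$ on every sequence. The class $\cH$ \emph{admits volume approximation $\mu$} if for every $w>0$ there is a finite $\lambda$ such that, for every $\alpha>0$, some $(\mu,w)$-efficient algorithm has overhead $\lambda$.

We call $\cH$ \emph{centered} if there is a function $f:\cX\to\cY$ with $f(x)\in h(x)$ for all $x$ and all $h\in\cH$. This is the usual situation when sets are built around a model's point prediction.

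\subsection{Results}

\paragraph{Results on which classes can be learned.}
A set can fail in two ways: it can miss the label, or it can be too large. The following dimension counts how many times an adversary can force one of these failures. We write $\vol^*$ for outer measure, so that no regularity assumption on $\cH$ is needed.

\begin{definition}[Coverage Dimension]\label{def:cdim}
Fix $\mu\ge1$ and $w>0$. Consider a rooted tree with all leaves at depth $m$. Each internal node carries a triple $(x,A,y^\circ)$ with $x\in\cX$, $A\subseteq\cY$ and $y^\circ\in\cY$, and has the following outgoing edges:
\begin{itemize}
\item for every $y\in A$, a \emph{label edge} with the constraint $y\in h(x)$;
\item one \emph{volume edge} with the constraint that $y^\circ\in h(x)$ and $\mu\,\vol(h(x))+w\le\vol^*(A)$.
\end{itemize}
The tree is \emph{shattered} by $\cH$ if, for every root-to-leaf path, some $h\in\cH$ satisfies all constraints on the path. The \emph{coverage dimension} $\cdim_{\mu,w}(\cH)$ is the supremum of the depths of shattered trees. The empty class has dimension $-1$.
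\end{definition}

\begin{theorem}[Informal version of Corollary~\ref{cor:characterization}]
A class $\cH$ admits volume approximation $\mu$ if and only if $\cdim_{\mu,w}(\cH)<\infty$ for all $w>0$. In that case overhead $O(\log(2/w))$ suffices, with a constant that does not depend on $\cH$. Otherwise, for some $w$, every $(\mu,w)$-efficient algorithm makes $\Omega(T)$ mistakes on a sequence that one predictor in $\cH$ covers perfectly.
\end{theorem}

\paragraph{Results on the optimal tradeoff.}
For $\mu\ge1$, let $\kappa(\mu)\ge1$ be the unique solution of
\begin{equation}\label{eq:kappa}
\kappa-\ln\kappa=1+\ln\mu .
\end{equation}
For example, $\kappa(1)=1$, $\kappa(1.1)\approx1.50$, $\kappa(2)\approx2.68$ and $\kappa(5)\approx3.99$.

\begin{theorem}[Informal version of Theorem~\ref{thm:general}]
Let $\cH$ be a centered class that admits volume approximation $1$, and let $\mu\ge1$. There is a $(\mu,w)$-efficient algorithm that makes at most
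\[
\left(\frac{\ln(1/w)+O(\ln\ln(8/w))}{\kappa(\mu)}+O(1)\right)\alpha T+O_{\cH,\mu,w}(\log T)
\]
mistakes on every sequence. For classes that are not centered, the leading term at most doubles.
\end{theorem}

The class enters only through the additive term. The result comes from Algorithm~\ref{alg:main}, which combines finitely many experts. It converts volume into mistakes at a price, and keeps that price proportional to the volume it can still afford to spend.

\begin{algorithm}[t]
\caption{Slack pricing}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $N$ experts that each recommend a set daily, budget $B\ge0$, $\mu\ge1$, $w\in(0,1]$,\\ accuracy parameters $0<\gamma\le\eps\le1/2$
\STATE $\Delta\leftarrow\max\{9\gamma^{-2}\ln(3N),\ \eps^2B/\kappa(\mu)\}$, \quad $k\leftarrow\lfloor B/((1-\gamma)\Delta)\rfloor+1$
\STATE slack $\sigma\leftarrow w/2$, \quad multiset $Q\leftarrow$ $k$ copies of $w/(2\mu k)$
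\WHILE{$\sigma<1$ and days remain}
\STATE begin a phase with allowance $c\leftarrow\eps\sigma$ and price $p\leftarrow cT/\Delta$
\STATE throughout the phase, replace any recommended set of volume above $p$ by $\emptyset$
\STATE run a fresh copy of Hedge with rate $\gamma/3$ on the loss $\vol(C)/p+\one[y_t\notin C]$,\\ and each day \textbf{play} the set of an expert sampled from its weights
\STATE end the phase as soon as Hedge's total expected loss exceeds $\Delta-2$
\STATE $a\leftarrow$ (total expected volume played in the phase)$/T$
\STATE insert $c$ into $Q$, then delete a smallest element $\theta$ of $Q$
\STATE $\sigma\leftarrow\sigma+\mu\theta-a$
\ENDWHILE
\STATE \textbf{play} $\cY$ on all remaining days
\end{algorithmic}
\end{algorithm}

The leading constant cannot be improved at any value of $\mu$.

\begin{theorem}[Informal version of Theorem~\ref{thm:overhead-lb} and Corollary~\ref{cor:frontier}]
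Fix $\mu\ge1$. For every small $w$ there is a finite centered class of intervals on which, for all small $\alpha$, every $(\mu,w)$-efficient algorithm has overhead at least
\[
(1-o(1))\,\frac{\ln(1/w)}{\kappa(\mu)}\qquad\text{as }w\to0 .
\]
The hard sequences draw each label from a fixed, known conditional law given the covariate.
\end{theorem}

The tradeoff is steep near $\mu=1$. Accepting $10\%$ more volume removes a third of the leading term. It is also unchanged under the normalization $\mu\max\{\opt,w\}$ of \citet{srinivas}. For $\mu>1$, a $(\mu-\delta,\delta w)$-efficient algorithm meets that guarantee, and our lower bound holds even against the weaker guarantee $\mu(\opt+w)$.

\paragraph{Results for common classes.}
Section~\ref{sec:examples} works out three cases. For covariate-dependent thresholds on a fixed score, the coverage dimension reduces to a sequential fat-shattering dimension. Interval predictors with online learnable endpoints attain the optimal tradeoff. So do predictors that select a partition of the covariates from a finite family, and assign each part a shape from a VC family on a finite label space of any size. On the other hand, for the standard probability threshold in $K$-label classification, no approximation below the trivial one, $K$, is achievable.

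Our algorithms are randomized and control average volume, whereas that of \citet{srinivas} is deterministic and controls maximum volume. They take time linear in the number of experts per day, which for infinite classes is exponential in the coverage dimension.

\subsection{Technical Overview}

\paragraph{Contrast to online learning.}
A no-regret learner controls one fixed combination of volume and mistakes. Here we must control the two separately, and the right exchange rate depends on days that have not happened yet. Two methods for choosing it are known. Raising the price of a mistake exponentially gives approximation $1$ with overhead about $\ln(1/w)$. A doubling search on the scale gives overhead about $\ln(1/w)/\ln\mu$. Since $\kappa(\mu)>\max\{1,\ln\mu\}$ for $\mu>1$, neither bound is optimal.

\paragraph{Challenges for the optimal tradeoff.}
Suppose that hard labels arrive in batches of $\alpha T$, and that each batch costs $r$ times more volume to cover than the previous one. If the input stops, the benchmark skips the last batch and pays about a $1/r$ fraction of the total. An algorithm can therefore afford about a $\mu/r$ fraction of each batch. There is room for about $\ln(1/w)/\ln r$ batches, so the overhead is at least about
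\[
\ln(1/w)\cdot\sup_{r>\mu}\frac{1-\mu/r}{\ln r}=\frac{\ln(1/w)}{\kappa(\mu)} .
\]

To match this bound, an algorithm must spend nearly all that it can afford. However, it does not know the daily label distributions, so it cannot see what coverage costs. Our first step is to extract this information from regret. If a phase at price $p$ accumulates loss $\Delta$, then every expert spent about $p\Delta$ volume in that phase, unless it used part of its mistake budget there. The budget pays for only $k$ phases. So all phases except the $k$ most expensive ones certify a lower bound on $\opt$.

The \emph{slack} is, up to a term of order $w$, the amount by which $\mu$ times this certificate exceeds the volume spent. Setting the price proportional to the slack keeps the slack positive, which gives the volume guarantee. Each mistake then raises one of two potentials: the logarithm of the slack, or the sum of the logarithms of the $k$ highest prices. The first contributes a lower-order term. The exchange rate for the second is exactly the supremum above.

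\paragraph{Challenges for infinite classes.}
We cannot hope to identify the benchmark's sets. Already for intervals, an adversary can hide an endpoint forever by binary search. We only need a set that contains the labels covered by the benchmark and is not much larger. Definition~\ref{def:cdim} is designed so that, for a suitable set, both a missed label and excess volume reduce the dimension of the remaining predictors. The algorithm never observes excess volume, since it does not know the benchmark. We let experts guess the few days on which either failure occurs.

\subsection{Related Work}

\paragraph{Efficiency guarantees for standard conformal prediction.}
For i.i.d.\ data, small sets can be obtained from estimates of conditional probabilities \citep{sadinle}, by optimizing length over a class of thresholds \citep{kiyani}, or by searching a VC family \citep{gao}. Conformalized quantile regression \citep{romano} is a widely used source of covariate-dependent intervals.

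\paragraph{Online conformal prediction.}
\citet{gibbs}, \citet{bastani} and \citet{abb} guarantee forms of long-run coverage without stochastic assumptions on the labels. \citet{principato} use approachability to obtain efficiency that adapts to restrictions on the adversary. \citet{liang} study training-conditional regret under drift. \citet{gui} and \citet{liu} measure what a worst-case coverage constraint costs on i.i.d.\ data. The closest work is \citet{srinivas}. We use its benchmark, and our construction in Section~\ref{sec:overhead-lb} adapts its phases of growing scale. Its lower bound for average volume has an extra $\log(1/\alpha)$ in the denominator, which covariates allow us to remove.

\paragraph{Online learning with long-term constraints.}
\citet{mannor} showed that vanishing regret and vanishing constraint violation are incompatible against the best fixed action that is feasible in hindsight. \citet{immorlica} and \citet{kesselheim} give logarithmic competitive ratios for reward under a hard budget. \citet{sarkar} obtain $O(\sqrt T)$ regret while exceeding the budget by a factor $O(\log T)$, up to an additive $\widetilde O(\sqrt T)$, and give matching lower bounds. They use exponential prices, a technique that goes back to \citet{aap}. Their result gives the order of the overhead at $\mu=1$ for finite classes. We are not aware of earlier work that determines the tradeoff for $\mu>1$, or that uses slack pricing.

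\paragraph{Dimensions for online learning.}
The coverage dimension belongs to the family begun by \citet{littlestone}. Relatives exist for real-valued prediction \citep{rst}, lists of a fixed size \citep{moran}, and set-valued feedback \citep{raman}. Lemma~\ref{lem:experts} follows the expert construction of \citet{bps}, in the form that \citet{hanneke} use for infinite label spaces. The argument in Proposition~\ref{prop:vc} is in the spirit of the couplings used in smoothed online learning \citep{hrs}.

\section{Algorithmic Guarantees for Finitely Many Experts}\label{sec:finite}

We first record the inequality that links the algorithm to the lower bound.

\begin{fact}\label{fact:kappa}
Let $\mu\ge1$ and $\kappa=\kappa(\mu)$. Then $1-\mu/r\le(\ln r)/\kappa$ for all $r>0$, and
$\sup_{r>\mu}(1-\mu/r)/\ln r=1/\kappa$.
\end{fact}

\begin{proof}
The function $r\mapsto(\ln r)/\kappa+\mu/r-1$ is minimized at $r=\mu\kappa$. Its value there is $(\ln(\mu\kappa)+1-\kappa)/\kappa$, which is $0$ by~\eqref{eq:kappa}. If $\mu>1$, then $\mu\kappa>\mu$ and the supremum is attained there. If $\mu=1$, it is approached as $r\downarrow1$.
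\end{proof}

Expert $i$ recommends a set $E^i_t$ on day $t$, which may depend on $x_t$ and on all earlier inputs. For later use, we allow the benchmark expert to be excused from a set $D$ of days. An excused day costs it no volume and counts as two mistakes. A finite class corresponds to $D=\emptyset$ and $B=\alpha T$.

\begin{theorem}[Guarantee for Slack Pricing]\label{thm:finite}
Let $\kappa=\kappa(\mu)$ and $\Lambda=\ln\big(6\mu\kappa/(\eps^2w)\big)$. On every sequence $S$, Algorithm~\ref{alg:main} satisfies
\[
\mistakes_\alg(S)\le(1+O(\eps))\,\frac{\Lambda}{\kappa}\,B+O\!\left(\frac{\Lambda\ln(3N)}{\eps\gamma^2}\right).
\]
Moreover, for every expert $i$ and every $D\subseteq[T]$ with $2|D|+|\{t\notin D:y_t\notin E^i_t\}|\le B$,
\[
\volume_\alg(S)\le\frac{\mu}{1-\gamma}\cdot\frac1T\sum_{t\notin D}\vol(E^i_t)+w .
\]
\end{theorem}

\begin{proof}
The weights and phases do not depend on the sampled experts, so they are determined by $S$. Let $c_j,p_j,a_j,\theta_j$ be the values in phase $j$. Let $\sigma_j$ be the slack after phase $j$, with $\sigma_0=w/2$. Let $m_j\Delta$ be the expected number of mistakes in phase $j$.

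\emph{A single phase.} Replacing a set of volume above $p_j$ by $\emptyset$ does not increase its loss, and afterwards all losses lie in $[0,2]$. Hence the total expected loss of any phase, finished or not, is at most $\Delta$. That loss equals $m_j\Delta+Ta_j/p_j$, and $p_j=c_jT/\Delta$, so
\begin{equation}\label{eq:phase}
m_j+a_j/c_j\le1 .
\end{equation}
In particular $a_j\le c_j=\eps\sigma_{j-1}$, and the slack stays positive.

Hedge \citep{freund} gives weight $e^{-\eta\mathcal L}$ to an expert with loss $\mathcal L$ so far in the phase, where $\eta=\gamma/3$. For $\ell\in[0,2]$ we have $e^{-\eta\ell}\le1-\eta(1-\eta)\ell$. So if Hedge's total expected loss is $\bar{\mathcal L}$, the total weight is at most $Ne^{-\eta(1-\eta)\bar{\mathcal L}}$. In a finished phase $\bar{\mathcal L}>\Delta-2$, and therefore every expert has loss at least
\begin{equation}\label{eq:hedge}
(1-\eta)(\Delta-2)-\frac{\ln N}{\eta}\ \ge\ (1-\gamma)\Delta .
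\end{equation}
The last step holds because each of $\eta\Delta$, $2$ and $(\ln N)/\eta$ is at most $\gamma\Delta/3$.

\emph{Volume.} Fix $i$ and $D$, and let $v=\frac1T\sum_{t\notin D}\vol(E_t^i)$. Let $v_j$ be the contribution of phase $j$ to $v$, and let $b_j$ be its contribution to $2|D|+|\{t\notin D:y_t\notin E^i_t\}|$. An excused day has loss at most $2$, so expert $i$ has loss at most $\Delta v_j/c_j+b_j$ in phase $j$. By~\eqref{eq:hedge}, every finished phase satisfies
\[
v_j\ge(1-\gamma)\,c_j\,(1-z_j),\qquad\text{where } z_j=\min\Big\{1,\frac{b_j}{(1-\gamma)\Delta}\Big\}.
\]
Suppose that $n$ phases finish. We have $z_j\in[0,1]$ and $\sum_jz_j\le k$. So $\sum_{j\le n}c_jz_j$ is at most the sum $G$ of the $\min\{k,n\}$ largest values among $c_1,\dots,c_n$, and
\[
\sum_{j\le n}c_j-G\le\frac{v}{1-\gamma}.
\]
The multiset $Q$ always holds the $k$ largest numbers ever placed in it, so its final sum is at least $G$. Its initial sum is $w/(2\mu)$. Hence the deleted elements satisfy
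\[
\sum_{j\le n}\theta_j\le\frac{w}{2\mu}+\frac{v}{1-\gamma}.
\]
The days after phase $n$ add at most $\sigma_n$ to the average volume. Indeed, they either form an unfinished phase, which adds at most $\eps\sigma_n$, or they are played with $\cY$ because $\sigma_n\ge1$. By the update rule for the slack,
\[
\volume_\alg(S)\le\sum_{j\le n}a_j+\sigma_n=\frac w2+\mu\sum_{j\le n}\theta_j\le\frac{\mu v}{1-\gamma}+w .
\]

\emph{Mistakes.} Suppose that $J$ phases are started, so that $\sigma_{J-1}<1$. For $j<J$, let $r_j=c_j/\theta_j\ge1$ and $u_j=\max\{0,1-\mu/r_j\}\in[0,1]$. By~\eqref{eq:phase},
\[
\frac{\sigma_j}{\sigma_{j-1}}=1+\eps\Big(\frac{\mu}{r_j}-\frac{a_j}{c_j}\Big)\ \ge\ 1+\eps m_j-\eps u_j\ \ge\ (1+\eps m_j)(1-\eps u_j).
\]
We take logarithms and use concavity, and then apply $u_j\le(\ln r_j)/\kappa$ from Fact~\ref{fact:kappa}. This gives
\begin{equation}\label{eq:potential}
m_j\ln(1+\eps)\ \le\ \ln\frac{\sigma_j}{\sigma_{j-1}}+\ln\Big(\frac1{1-\eps}\Big)\cdot\frac{\ln r_j}{\kappa}.
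\end{equation}
Both terms on the right telescope. The first sums to at most $\ln(2/w)$. For the second, phase $j$ increases $\sum_{q\in Q}\ln q$ by exactly $\ln r_j$. Every element of $Q$ is below $1$, and $k\le3\kappa/\eps^2$, so
\[
\sum_{j<J}\ln r_j\le k\ln\frac{2\mu k}{w}\le k\Lambda .
\]
We now sum~\eqref{eq:potential}, using $\ln(1+\eps)\ge\eps/(1+\eps)$ and $\ln\frac1{1-\eps}\le\eps/(1-\eps)$. Phase $J$ adds at most $\Delta$ mistakes, and playing $\cY$ adds none. Thus
\[
\mistakes_\alg(S)\le\Delta+\frac{2\Delta}{\eps}\ln\frac2w+\frac{1+\eps}{1-\eps}\cdot\frac{k\Delta\Lambda}{\kappa}
\le\frac{1+\eps}{(1-\eps)^2}\cdot\frac{\Lambda B}{\kappa}+O\Big(\frac{\Lambda\Delta}{\eps}\Big),
\]
where we used $k\Delta\le B/(1-\gamma)+\Delta$ and $\gamma\le\eps$. Substituting $\Delta\le\eps^2B/\kappa+9\gamma^{-2}\ln(3N)$ completes the proof.
\end{proof}

The proof bounds the sums of the daily conditional expectations on every realized sequence. It therefore also applies to an adaptive adversary who chooses $y_t$ without seeing that day's sampled expert.

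\section{Algorithmic Guarantees for Arbitrary Classes}\label{sec:general}

We now replace a class of finite coverage dimension by finitely many experts. Each expert maintains a set of candidate predictors, and recommends the labels whose inclusion would not lower its dimension.

\begin{lemma}[Experts from the Coverage Dimension]\label{lem:experts}
Let $m=\cdim_{\mu,w}(\cH)<\infty$. There are at most $(2T+1)^m$ experts with the following property. For every sequence $S$ and every $h\in\cH$, there are an expert $i$ and a set $D$ of at most $m$ days such that, for all $t\notin D$:
\begin{enumerate}
\item[(a)] if $y_t\in h(x_t)$, then $y_t\in E^i_t$;
\item[(b)] if $y_t\in h(x_t)$, or if $\cH$ is centered, then $\vol(E_t^i)\le\mu\,\vol(h(x_t))+w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\cdim$ for $\cdim_{\mu,w}$, and note that it is monotone under inclusion. For a nonempty $V\subseteq\cH$, define
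\[
V[x,y]=\{g\in V:y\in g(x)\},\qquad A_0(V,x)=\{y:\cdim(V[x,y])=\cdim(V)\}.
\]
Let $A(V,x)\supseteq A_0(V,x)$ be measurable with volume $\vol^*(A_0(V,x))$, taking $A_0(V,x)$ itself if it is measurable. Also define
\[
V\langle x,y^\circ\rangle=\{g\in V[x,y^\circ]:\mu\,\vol(g(x))+w\le\vol(A(V,x))\}.
\]
Both restrictions make progress. If $y\notin A(V,x)$, then $\cdim(V[x,y])<\cdim(V)$ by definition. For every $y^\circ$, we also have $\cdim(V\langle x,y^\circ\rangle)<\cdim(V)$. Otherwise, take a root $(x,A_0(V,x),y^\circ)$ and attach a shattered tree of depth $\cdim(V)$ to each of its edges. This would be a tree of depth $\cdim(V)+1$ shattered by $V$.

An expert is a string in $\{0,1,2\}^T$ with at most $m$ nonzero entries, so there are at most $(2T+1)^m$ experts. It starts with $V=\cH$. On day $t$ it recommends $A(V,x_t)$, or $\emptyset$ if $V$ is empty. After seeing $y_t$, it updates $V$ according to its $t$-th symbol:
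\begin{itemize}
\item symbol $0$ leaves $V$ unchanged;
\item symbol $1$ replaces $V$ by $V[x_t,y_t]$;
\item symbol $2$ replaces $V$ by $V\langle x_t,y^\circ_t\rangle$, where $y_t^\circ=f(x_t)$ if $\cH$ is centered at $f$, and $y_t^\circ=y_t$ otherwise.
\end{itemize}
Given $S$ and $h$, build a string day by day. Use symbol $1$ if the current recommendation violates (a). Otherwise use symbol $2$ if it violates (b), and symbol $0$ if it violates neither. Each update keeps $h$ in $V$, and each nonzero symbol lowers $\cdim(V)$. So there are at most $m$ nonzero symbols, and we let $D$ be their positions.
\end{proof}

If $\cH$ is not centered, the expert may be wasteful on the days that $h$ misses. We excuse those days, which is where the factor of two arises.

\begin{theorem}[Algorithm for Arbitrary Classes]\label{thm:general}
Fix $1\le\mu_0\le\mu$, $w\in(0,1]$ and $\alpha\ge0$. Suppose that $m=\cdim_{\mu_0,\,w/(4\mu)}(\cH)$ is finite. Let $L=\ln(8/w)$. Let $\chi=1$ if $\cH$ is centered, and $\chi=2$ otherwise. There is an algorithm such that, on every sequence $S$,
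\begin{align*}
\volume_\alg(S)&\le\mu\,\opt_S(\alpha)+w,\\
\mistakes_\alg(S)&\le\chi\left(\frac{L+2\ln L}{\kappa(\mu/\mu_0)}+O(1)\right)\alpha T
+O\!\left(\frac{L(L+\ln\mu)}{w^2}\,(m+1)\ln(2T+1)\right).
\end{align*}
The hidden constants are absolute.
\end{theorem}

\begin{proof}
Take the experts of Lemma~\ref{lem:experts} for the parameters $\mu_0$ and $w/(4\mu)$. Run Algorithm~\ref{alg:main} with $\mu/\mu_0$ in place of $\mu$, with $w/4$ in place of $w$, and with
\[
B=\chi\alpha T+2m,\qquad\eps=1/L,\qquad\gamma=w/8 .
\]
These choices satisfy $\gamma=e^{-L}\le\eps\le1/2$. Let $\kappa=\kappa(\mu/\mu_0)$, which is $O(1+\ln\mu)$. By~\eqref{eq:kappa} we have $\ln(\kappa\mu/\mu_0)=\kappa-1$, so $\Lambda\le L+2\ln L+\kappa+1$. The mistake bound now follows from Theorem~\ref{thm:finite}.

For the volume, let $h\in\cH$ miss at most $\alpha T$ labels and have average volume $v$. Take $i$ and $D$ from Lemma~\ref{lem:experts}. If $\cH$ is not centered, add to $D$ every day that $h$ misses. In both cases $(i,D)$ meets the budget $B$, and
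\[
\frac1T\sum_{t\notin D}\vol(E^i_t)\le\mu_0v+\frac{w}{4\mu}.
\]
Since $1/(1-\gamma)\le1+w/4\le2$, Theorem~\ref{thm:finite} bounds the volume by $(1+w/4)\mu v+3w/4$. This is at most $\mu v+w$ if $\mu v\le1$. If $\mu v>1$, the same bound is trivial. Taking the infimum over $h$ finishes the proof.
\end{proof}

\section{Lower Bound for Classes of Infinite Dimension}\label{sec:dim-lb}

A shattered tree presents the algorithm with a choice at every node. If it includes all of $A$ with high probability, we follow the volume edge, and its set was too large. Otherwise we reveal a label that it is likely enough to miss.

\begin{theorem}[Lower Bound from Shattered Trees]\label{thm:dim-lb}
Let $1\le T\le\cdim_{\mu,w}(\cH)$. For every randomized algorithm $\alg$ there is a fixed sequence $S$ of length $T$, covered on every day by a single $h\in\cH$, such that
\[
\volume_\alg(S)>\mu\,\opt_S(0)+\frac w2\qquad\text{or}\qquad\mistakes_\alg(S)\ge\frac{w^2}{32\mu}\,T .
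\]
\end{theorem}

\begin{proof}
Take a shattered tree of depth $T$. Its existence implies $w\le1$. We build $S$ by walking down from the root. On day $t$, at node $(x,A,y^\circ)$, set $x_t=x$. Let $\pi_t(y)=\Pr[y\in C_t]$, where the probability is over the algorithm's seed on the input built so far. There are two cases.
\begin{enumerate}
\item[(a)] Some $y\in A$ has $\pi_t(y)\le1-w/4$. Set $y_t=y$ and follow its label edge. The algorithm errs with probability at least $w/4$.
\item[(b)] Otherwise, $A$ lies in the measurable set $\{\pi_t>1-w/4\}$. Then $\E\,\vol(C_t)=\int\pi_t\,d\vol\ge\vol^*(A)-w/4$. Set $y_t=y^\circ$ and follow the volume edge.
\end{enumerate}
Let $h$ satisfy the constraints on the resulting path. It covers every label. The difference $\E\,\vol(C_t)-\mu\,\vol(h(x_t))$ is at least $3w/4$ on days of type (b), and at least $-\mu$ on days of type (a). If there are $n$ days of type (a), then
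\[
T\big(\volume_\alg(S)-\mu\,\opt_S(0)\big)\ge\frac{3w}4(T-n)-\mu n\ge\frac{3wT}4-2\mu n .
\]
If the left side is at most $wT/2$, then $n\ge wT/(8\mu)$. The algorithm then makes at least $nw/4\ge w^2T/(32\mu)$ mistakes.
\end{proof}

\begin{corollary}[Characterization of Learnable Classes]\label{cor:characterization}
For every class $\cH$ and every $\mu\ge1$, the following are equivalent.
\begin{enumerate}
\item $\cH$ admits volume approximation $\mu$.
\item $\cdim_{\mu,w}(\cH)<\infty$ for every $w>0$.
\item For every $w\in(0,1]$ and $\alpha\ge0$, some $(\mu,w)$-efficient algorithm has overhead $O(\ln(2/w))$, with an absolute constant.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:general} with $\mu_0=\mu$ shows that (2) implies (3), and (3) clearly implies (1). Suppose that $\cdim_{\mu,w}(\cH)=\infty$. Since $\opt_S(\alpha)\le\opt_S(0)$, Theorem~\ref{thm:dim-lb} shows that every $(\mu,w/2)$-efficient algorithm has overhead at least $w^2/(32\mu\alpha)$. This is unbounded as $\alpha\to0$, so (1) fails.
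\end{proof}

\section{Lower Bound on the Mistake Overhead}\label{sec:overhead-lb}

We now show that the constant $1/\kappa(\mu)$ is optimal. In the construction, the covariate announces the scale of that day's noise. The scale grows from phase to phase until the input goes quiet at an unknown time. Each possible stopping time limits the volume that the algorithm may have spent. A weighted sum of these limits bounds its total coverage.

\begin{theorem}[Lower Bound under Covariate Shift]\label{thm:overhead-lb}
Fix $r>\mu\ge1$, $w>0$, and an integer $K\ge1$ with $2Kwr^K\le1$. Let $\cX=\cY=[0,1]$ with Lebesgue measure. There is a centered class of $K+1$ interval predictors such that the following holds for every $\alpha\in(0,1/K]$. If $\volume_\alg(S)\le\mu(\opt_S(\alpha)+w)$ on all sequences $S$, then on some sequence $\alg$ makes at least
\[
\left(K\Big(1-\frac\mu r\Big)-\frac1{r-1}-1\right)\alpha T-o(T)
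\]
mistakes. The algorithm may be randomized and may play arbitrary measurable sets.
\end{theorem}

\begin{proof}
Let $s_0=0$, and $s_j=r^{j-K}$ for $1\le j\le K$. For $0\le i\le K$, define $h_i(x)=[0,x]$ if $x\le s_i$, and $h_i(x)=\{0\}$ otherwise. Fix $\delta\in(0,1)$ and let $q=(1-\delta)K\alpha$. Given its covariate $x$, each label is independently uniform on $[0,x]$ with probability $q$, and equal to $0$ otherwise.

Let $n=\lfloor T/K\rfloor$. For $1\le J\le K$, the random sequence $S_J$ begins with $J$ phases of $n$ days each, and the covariate in phase $j$ is $s_j$. All later covariates are $0$. Define
\[
f_j=\frac1n\sum_{t\text{ in phase }j}\frac{\E\,\vol(C_t\cap[0,s_j])}{s_j},
\]
where the expectation is also over $S_K$. The sequences $S_J$ and $S_K$ have the same law through phase $J$, so $f_1,\dots,f_J$ also describe the algorithm on $S_J$. Since $y_t$ is independent of $C_t$,
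\begin{equation}\label{eq:lb-mistakes}
\E\,\mistakes_\alg(S_K)\ge qn\sum_{j=1}^K(1-f_j).
\end{equation}

On $S_J$, the predictor $h_{J-1}$ misses only the nonzero labels of phase $J$. Their expected number is at most $(1-\delta)\alpha T$. By Chebyshev's inequality, there are at most $\alpha T$ of them with probability $1-o(1)$. In that event,
\[
\opt_{S_J}(\alpha)\le\frac nT\sum_{j<J}s_j\le\frac nT\cdot\frac{s_J}{r-1}.
\]
In any event $h_K$ covers every label, so $\opt_{S_J}(\alpha)\le1$. We take expectations in the volume guarantee and multiply by $T/n=K+o(1)$. For large $T$ and every $J$, this gives
\begin{equation}\label{eq:lb-volume}
\sum_{j\le J}f_js_j\le\mu\Big(\frac{s_J}{r-1}+2Kw\Big).
\end{equation}

Let $\omega_J=1/s_J-1/s_{J+1}$ for $J<K$, and $\omega_K=1/s_K$. These weights are positive, and
\[
\sum_{J\ge j}\omega_J=\frac1{s_j},\qquad\sum_{J=1}^K\omega_Js_J=K\Big(1-\frac1r\Big)+\frac1r .
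\]
Multiplying~\eqref{eq:lb-volume} by $\omega_J$ and summing over $J$ yields
\[
\sum_{j=1}^Kf_j\le\frac{\mu K}{r}+\frac{\mu}{r(r-1)}+2\mu Kwr^{K-1}\le\frac{\mu K}r+\frac1{r-1}+1 .
\]
Substitute this into~\eqref{eq:lb-mistakes}, and note that $qn=(1-\delta-o(1))\alpha T$. Some realization of $S_K$ is at least as bad as the average. Since $\delta$ was arbitrary, the theorem follows.
\end{proof}

Enlarging the class only decreases $\opt$. So the same bound holds, for example, for the class that chooses a separate interval for each of the $K+1$ covariate values.

Let $\lambda^\star(\mu,w)$ be the infimum of the overheads that $(\mu,w)$-efficient algorithms can attain for all $\alpha>0$ and all centered classes that admit volume approximation $1$.

\begin{corollary}[The Optimal Tradeoff]\label{cor:frontier}
For every fixed $\mu\ge1$,
\[
\lim_{w\to0}\frac{\lambda^\star(\mu,w)}{\ln(1/w)}=\frac1{\kappa(\mu)} .
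\]
For fixed $\mu>1$, more precisely, $\lambda^\star(\mu,w)=\ln(1/w)/\kappa(\mu)\pm O(\ln\ln(1/w))$.
\end{corollary}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:characterization} and Theorem~\ref{thm:general} with $\mu_0=1$. For the lower bounds, note that every finite class admits volume approximation $1$, by Theorem~\ref{thm:finite} with a small $\gamma$. For fixed $r>\mu$, the largest $K$ allowed in Theorem~\ref{thm:overhead-lb} is $\ln(1/w)/\ln r-O(\ln\ln(1/w))$. Hence
\[
\lambda^\star(\mu,w)\ge\frac{1-\mu/r}{\ln r}\,\ln(1/w)-O(\ln\ln(1/w)).
\]
By Fact~\ref{fact:kappa}, the coefficient has supremum $1/\kappa(\mu)$, which is attained when $\mu>1$.
\end{proof}

\section{Coverage Dimension of Common Classes}\label{sec:examples}

Many conformal methods fix a score $s(x,y)$ and learn only a threshold for it. In that case the trees can be taken to be binary.

Let $\fat_{\mu,w}(\cH)$ be the supremum of the depths of complete binary trees of the following kind. Each internal node carries a pair $(x,a)$. Its \emph{large} edge requires $\vol(h(x))\ge a$, and its \emph{small} edge requires $\mu\,\vol(h(x))+w\le a$. Every path must be satisfied by some $h\in\cH$. For $\mu=1$, this is the sequential fat-shattering dimension \citep{rst} of the functions $x\mapsto\vol(h(x))$, with gap $w$.

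\begin{proposition}[Thresholds on a Score]\label{prop:nested}
Suppose that $\cH$ is centered, and that each $h\in\cH$ has the form $h(x)=\{y:s(x,y)\le\tau_h(x)\}$ for one real-valued score $s$ that is measurable in $y$. Then
\[
\fat_{\mu,w}(\cH)\le\cdim_{\mu,w}(\cH)\le\fat_{\mu,w/2}(\cH).
\]
\end{proposition}

\begin{proof}
Given a binary node $(x,a)$, let $A$ be the intersection of all sets $h(x)$ of volume at least $a$. This is a sublevel set of $s(x,\cdot)$, and its volume is at least $a$ by continuity of measure. Use the node $(x,A,f(x))$, where $f$ is the center. Attach the large subtree to every label edge and the small subtree to the volume edge. Doing this recursively proves the first inequality.

Conversely, take a node $(x,A,y^\circ)$ and let $a=\vol^*(A)-w/2$. The nested sets $\{y':s(x,y')\le s(x,y)\}$ for $y\in A$ cover $A$, and countably many of them suffice. So for some $y\in A$ this set has volume at least $a$. The label edge of $y$ then forces $\vol(h(x))\ge a$, and the volume edge forces $\mu\,\vol(h(x))+w/2\le a$. Keeping these two edges at every node proves the second inequality.
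\end{proof}

For an example, let $\cY=[K]$ with the uniform measure, and let the covariate be a vector of predicted probabilities. Let $h_\tau(x)$ contain the top label and all labels of probability at least $\tau$. If every other label has probability $b<1/K$, then $h_\tau(x)$ has volume $1$ for $\tau\le b$, and volume $1/K$ for $\tau>b$. Binary search on $b$ shows that $\fat_{\mu,w}=\infty$ whenever $\mu/K+w\le1$. So this one-parameter class admits no approximation below $K$. In contrast, any finite grid of thresholds admits approximation $1$.

The next class is the one underlying quantile regression, where there need not be a common center.

\begin{proposition}[Intervals with Learned Endpoints]\label{prop:intervals}
Let $\cY=[0,1]$ with Lebesgue measure, and let each $h\in\cH$ have the form $h(x)=[\ell_h(x),u_h(x)]$ with $0\le\ell_h\le u_h\le1$. Suppose that the classes $\{\ell_h\}$ and $\{u_h\}$ have finite sequential fat-shattering dimensions at gap $w/(16\mu)$, with sum $m$. Then the conclusion of Theorem~\ref{thm:general} holds with $\mu_0=1$ and $\chi=1$.
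\end{proposition}

\begin{proof}
The classes $\{[0,u_h]\}$ and $\{[\ell_h,1]\}$ are centered, and Proposition~\ref{prop:nested} applies to each. Apply Lemma~\ref{lem:experts} to both with parameters $1$ and $w/(8\mu)$. The resulting experts recommend initial and final segments of $[0,1]$, respectively. Form one new expert from each pair by intersecting their recommendations.

For any $S$ and $h$, some pair has the following property on all but $m$ days. The intersection contains $y_t$ whenever $h(x_t)$ does, and its length is at most $u_h(x_t)-\ell_h(x_t)+w/(4\mu)$. These are the centered conclusions of Lemma~\ref{lem:experts}, with at most $(2T+1)^m$ experts. The proof of Theorem~\ref{thm:general} uses nothing else about $\cH$.
\end{proof}

Finally, the shapes of the sets need not be online learnable in the classical sense. A deep shattered tree would let the class fit labels that are pure noise, and VC families cannot do that. We take $\cY$ to be finite to avoid measurability conditions. The bound does not depend on its size or on the measure.

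\begin{proposition}[Learned Partitions with VC Shapes]\label{prop:vc}
Let $\cY$ be finite, and let $\mathcal C$ be a family of its subsets with VC dimension $d\ge1$. Let $\mathcal G$ be a finite set of maps $\cX\to[K]$. Let $\cH$ consist of the predictors $x\mapsto C_{g(x)}$ with $g\in\mathcal G$ and $C_1,\dots,C_K\in\mathcal C$. Then, hiding logarithmic factors,
\[
\cdim_{1,w}(\cH)=\widetilde O\big(K^2(d+\ln|\mathcal G|)/w^4\big).
\]
\end{proposition}

\begin{proof}
Take a shattered tree of depth $T\ge1$, and let $q=w/2$. Draw $z_1,\dots,z_T$ independently. Each is sampled from $\vol$ with probability $q$, and is otherwise a blank symbol that lies in no set. At the node $(x_t,A_t,y^\circ_t)$ reached on step $t$, follow the label edge of $z_t$ if $z_t\in A_t$, and the volume edge otherwise. Let $h$ satisfy the resulting path, and put
\[
Z=\sum_{t=1}^T\big(\one[z_t\in h(x_t)]-q\,\vol(h(x_t))\big).
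\]
Every node has $\vol(A_t)\ge w$. So on every step,
\[
\one[z_t\in h(x_t)]\ge\one[z_t\in A_t],\qquad\vol(h(x_t))\le\vol(A_t)-w+\one[z_t\in A_t].
\]
Given the past, $z_t\in A_t$ has probability $q\,\vol(A_t)$. Hence $\E Z\ge Tq(w-q)=Tw^2/4$.

For an upper bound, fix $g\in\mathcal G$ and $i\in[K]$. The covariate $x_t$ is determined by $z_1,\dots,z_{t-1}$. So the points $z_t$ with $g(x_t)=i$ form an initial segment of an i.i.d.\ sequence $z'_1,z'_2,\dots$ with the same law. For each $n\le T$, the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{dgl} and Sauer's lemma give
\[
\Pr\Big[\sup_{C\in\mathcal C}\Big|\sum_{j\le n}\big(\one[z'_j\in C]-q\,\vol(C)\big)\Big|>u\Big]\le8(T+1)^de^{-u^2/(32T)} .
\]
The variable $Z$ is a sum of $K$ such deviations. A union bound over $(g,i,n)$, followed by integration in $u$, yields
\[
\E Z=O\Big(K\sqrt{T\big(d\ln(T+1)+\ln(K|\mathcal G|)\big)}\Big).
\]
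Comparing the two bounds on $\E Z$ and solving for $T$ proves the claim.
\end{proof}

Adding one new label of volume zero to every set in $\mathcal C$ makes this class centered and does not change $d$. So Theorem~\ref{thm:general} applies to it with $\chi=1$.

\section{Future Directions}

We have characterized the classes that allow efficient conformal prediction with arbitrary covariates and labels, and found the optimal leading constant in the overhead for centered classes. Several questions remain.
\begin{itemize}
\item \emph{Classes without a center.} Our bounds leave a factor of at most two for these classes. A predictor may save volume on exactly the days that it misses, even when those days cannot be foreseen. Does this change the optimal constant?
\item \emph{Conditional guarantees.} Suppose that the benchmark and the algorithm must each have coverage on every group in an overlapping family. How does the optimal tradeoff depend on the family?
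\item \emph{Stochastic covariates.} Our lower bounds control the order of the covariates. Which classes can be competed with when covariates are i.i.d.\ from an unknown law and only the labels are arbitrary?
\item \emph{Computation.} The proof of Theorem~\ref{thm:finite} uses Hedge only through~\eqref{eq:phase} and~\eqref{eq:hedge}. For which infinite classes can these two properties be obtained in polynomial time?
\end{itemize}

\end{document}
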